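\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\title{\Large\bf An Exact Convex Condition for Nonlinear Output-Feedback Control of Switched LPV Systems under Hysteresis Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the $\mathcal L_2$-gain levels that causal output feedback can attain for switched linear parameter-varying (LPV) systems under hysteresis switching.
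The matrix pairs in a recent sufficient condition of Wu are replaced by convex sets of pairs. The flow and boundary inequalities are imposed on the support functions of these sets, at test matrices whose first component has rank at most one.
For regular plants with convex parameter regions, two-sided rate bounds and no instantaneous switching cycles, the resulting convex conditions are necessary and sufficient. They hold exactly when some causal controller, linear or not, gives finite-gain internal stability and strictly meets the prescribed levels.
The controller can then be taken to be a Riccati filter followed by a Lipschitz static feedback. It uses neither the parameter rate nor a state reset.
A sequence of semidefinite programs converges to the optimal level.
For a family of two-region plants of order $n$, the certified gain is smaller than that of every linear controller by a factor of order at least $\sqrt n$.
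\end{abstract}

{\bf Keywords:} Switched LPV systems, hysteresis switching logic, nonlinear output feedback, converse theorem, LMI optimization.

\section{Introduction}

Gain-scheduled controllers for linear parameter-varying (LPV) plants are usually computed from linear matrix inequalities (LMIs) in two matrix functions $R(\rho)$ and $S(\rho)$, which describe a quadratic Lyapunov function of the closed loop \cite{WuYPB96}.
When the operating range is wide, one may cover it by overlapping regions, assign a pair $(R_i,S_i)$ to each, and switch with hysteresis \cite{LuW04}.
The conditions on the switching surfaces are then nonconvex in general.
Controller state resets restore convexity, as shown by Yuan and Wu \cite{YuaW15} for average dwell time and by Wu \cite[Theorem 1]{Wu26} for hysteresis switching.
These conditions are only sufficient. They fix a quadratic Lyapunov function and a linear controller, so their failure does not show that a performance level is out of reach.

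Exact conditions are known for several related problems.
For discrete-time switched systems, path-dependent LMIs characterize the disturbance attenuation attainable by linear controllers that use finitely many past or future modes \cite{LeeD06,EssLD14}.
Output-feedback stabilization under arbitrary switching is characterized in \cite{BlaMM09}.
Alves Lima, Della Rossa and Girard gave an exact LMI hierarchy for discrete-time state-feedback stabilization \cite{AlvDG25}. They also showed that controllers with memory stabilize no additional plants, and left output feedback for future work \cite{AlvDG26}.

For performance, the restriction to linear controllers also has to be examined.
It costs nothing in time-invariant $\mathcal H_\infty$ control \cite{KhaP86}, but nonlinear feedback can be strictly better for plants with time-varying uncertainty \cite{BlaM99}.
Nonlinear state feedback has been designed from convex hulls of quadratic functions \cite{Hu07} and from path-complete graphs \cite{NinBBJ26}, and conjugate storage functions were developed in \cite{GoeTHL04}.
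For output feedback, minimax theory reduces the problem to a dynamic game on an information state \cite{BasB95,JamB95,KjeR24}.
This gives a dynamic programming equation rather than a convex synthesis condition.

In this paper we extend the theorem of \cite{Wu26} to a convex condition that is exact over all causal controllers.
The covering and the switching logic are unchanged, and no clock or automaton is added.
Each pair $(R_i(\rho),S_i(\rho))$ becomes a convex set of pairs, and every solution of the LMIs in \cite{Wu26} gives a solution in which the sets are single points.
Sufficiency needs no assumption beyond those of \cite{Wu26}.
Necessity is proved when the regions are convex with nonempty interior, the rate bounds are two-sided, and the logic has no instantaneous cycles.
We are not aware of an earlier exact convex condition for this nonlinear output-feedback problem.
An example shows that the improvement over all linear controllers, whatever their order or parameter memory, is unbounded as the plant order grows.
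The price is a larger synthesis problem and a controller that integrates a Riccati equation and solves a convex program on line.

Several ingredients are classical.
The filter and the use of a worst-case state estimate come from \cite{BasB95}.
The converse starts from the required supply of Willems \cite{Wil72}, in the conjugate form of \cite{GoeTHL04}, and builds certificates from the past of the schedule, as in \cite{LeeD06}.
Smoothing of support functions is standard \cite{Sch14}, and the example rests on Kashin's width estimate \cite{Kas77}.
The contribution is the rank-one condition, together with the proof that it matches nonlinear output feedback in both directions.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the $\mathcal L_2$ norm, and $\He\{A\}=A+A^T$.
The space of pairs of symmetric $n\times n$ matrices is denoted by $\bE$, with inner product $\langle (R,S),(\Xi,Z)\rangle=\tr R\Xi+\tr SZ$.
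A function is sublinear if it is convex and positively homogeneous of degree one.
Every finite sublinear function on $\bE$ is the support function $M\mapsto\max_{P\in\cC}\langle P,M\rangle$ of a unique compact convex set $\cC$.
A function is called $C^1$ on a set if it has a $C^1$ extension to a neighborhood.

Section \ref{sec:main} states and proves the synthesis condition. Section \ref{sec:case} compares it with linear control on an example, and Section \ref{sec:end} concludes.

\section{Exact Switched LPV Control Approach}
\label{sec:main}

Let the parameter set $\cP\subset\bR^s$ be covered by compact regions $\cP_i$, $i=1,\dots,N_p$, and let the rate $\dot\rho$ lie in a compact box $\cV$ containing the origin.
A transition from $i$ to $j\ne i$ takes place on a compact, possibly empty, switching surface $\cS_{ij}\subset\cP_i\cap\cP_j$.
While region $i$ is active, the plant is
\begin{equation}
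\label{plant}
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}
=\begin{bmatrix}
A_i(\rho)&B_{1,i}(\rho)&B_{2,i}(\rho)\\
C_{1,i}(\rho)&0&D_{12,i}(\rho)\\
C_{2,i}(\rho)&D_{21,i}(\rho)&0
\end{bmatrix}
\begin{bmatrix}x\\ w\\ u\end{bmatrix},
\end{equation}
with state $x\in\bR^n$, disturbance $w\in\bR^{n_w}$, controlled output $z\in\bR^{n_z}$, control $u$ and measurement $y$.
The matrices are continuous in $\rho$. We omit $i$ and $\rho$ when they are clear, and we use the following assumptions.
\begin{description}
\item[(A1)] The plant is regular: $D_{12}$ has full column rank and $D_{21}$ has full row rank everywhere.
\item[(A2)] Each $\cP_i$ is convex with nonempty interior, and $0$ is an interior point of $\cV$.
\item[(A3)] There is no instantaneous cycle: $\cS_{i_1i_2}\cap\cS_{i_2i_3}\cap\dots\cap\cS_{i_ki_1}=\emptyset$ for all $i_1,\dots,i_k$.
\end{description}
Assumption (A1) and the zero blocks in (\ref{plant}) are as in \cite{Wu26}. Stabilizability and detectability are not assumed.
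Assumptions (A2) and (A3) are used only for necessity. They hold for a chain of overlapping intervals with two-sided rate bounds.

A \emph{schedule} $\theta=(\sigma,\rho)$ consists of a Lipschitz path $\rho$ with $\dot\rho\in\cV$ almost everywhere and a signal $\sigma$ with finitely many switches in bounded time. We require that $\rho(t)\in\cP_{\sigma(t)}$, and that $\rho(t)\in\cS_{ij}$ at a switch from $i$ to $j$.
The necessity proof uses only \emph{interior} schedules, for which $\rho$ is interior to the active region except at switching instants.
If $\cS_{ij}\subset\partial\cP_i\cap\operatorname{int}\cP_j$ for all $i,j$, as for overlapping intervals, these schedules switch at first contact with a surface. In that case the results are the same whether or not switching at first contact is compulsory.

A \emph{controller} is any causal map $(\theta,y)\mapsto u$ between locally square-integrable signals such that the loop has a unique solution on every finite interval, for every schedule, initial state and square-integrable $w$.
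It need not be linear, continuous or finite-dimensional.
Positive levels $(\gamma_1,\dots,\gamma_{N_p})$ are \emph{achievable} if there are a controller and constants $\eps,c>0$ such that all closed-loop trajectories satisfy, for all $t\ge0$,
\begin{equation}
\label{ach}
\int_0^t\Big(\frac{1+\eps}{\gamma_\sigma}\|z\|^2-\frac{\gamma_\sigma}{1+\eps}\|w\|^2+\eps\|x\|^2\Big)\,dt'\le c\,(1+\|x(0)\|^2).
\end{equation}
When all levels equal $\gamma$, this says that the gain from $w$ to $z$ is less than $\gamma$ and the gain from $w$ to $x$ is finite, uniformly over schedules and up to a bias of the displayed form.

The unknowns of the synthesis problem are functions $G_i:\cP_i\times\bE\to\bR$.
We call $G_i$ a \emph{candidate} if it is sublinear in $M\in\bE$ and is $C^1$ on $\cP_i\times(\bE\setminus\{0\})$.
Let $\cC_i(\rho)$ be the set with support function $G_i(\rho,\cdot)$. It is the convex hull of the gradients $\nabla_MG_i(\rho,M)$, $\|M\|=1$.
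Given candidates and a number $\delta>0$, we use the controller
\begin{align}
\dot Y&=\He\{AY\}+\gamma^{-1}\big(B_1B_1^T+YC_1^TC_1Y-LD_{21}D_{21}^TL^T\big)+\delta I, & Y(0)&=\delta I,\label{ric}\\
\dot{\hat x}&=A\hat x+B_2u+L(C_2\hat x-y)+\gamma^{-1}YC_1^T(C_1\hat x+D_{12}u), & \hat x(0)&=0,\label{filt}\\
u&=-(D_{12}^TD_{12})^{-1}\big[\gamma B_2^T\xi+D_{12}^TC_1(\hat x+Y\xi)\big].\label{law}
\end{align}
Here $\gamma=\gamma_\sigma$ and $L=-(\gamma YC_2^T+B_1D_{21}^T)(D_{21}D_{21}^T)^{-1}$, and $\xi\in\bR^n$ maximizes $2\xi^T\hat x-Q(\xi)$, where
\begin{equation}
\label{Q}
Q(\xi)=\max\big\{\xi^T(R-Y)\xi:\ (R,S)\in\cC_\sigma(\rho),\ S\le Y^{-1}\big\}.
\end{equation}
The states $Y$ and $\hat x$ are continuous across switches, and $\dot\rho$ does not appear.

To state the conditions, let $p=(\xi,X)\in\bR^n\times\bR^{n\times n}$ and $q=(\zeta,\Omega)\in\bR^{n_z}\times\bR^{n_w\times n}$.
We call $(p,q)$ \emph{compatible} at $(i,\rho)$ if
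\begin{equation}
\label{ker}
B_2^T\xi+D_{12}^T\zeta=0,\qquad C_2X+D_{21}\Omega=0.
\end{equation}
Define
\begin{align*}
M(p)&=(\xi\xi^T,-XX^T),\qquad H_i(\rho,p)=G_i(\rho,M(p)),\\
f(p,q)&=(-A^T\xi-C_1^T\zeta,\ AX+B_1\Omega),\\
\ell_\gamma(p,q)&=\gamma^{-1}\big(\|B_1^T\xi\|^2+\|C_1X\|^2\big)-\gamma\big(\|\zeta\|^2+\|\Omega\|^2\big).
\end{align*}
The function $H_i$ is homogeneous of degree two in $p$, so it is $C^1$ also at $p=0$.
Its gradient is $\nabla_pH_i=(2R\xi,-2SX)$, where $(R,S)=\nabla_MG_i(\rho,M(p))$. At $p=0$ any pair in $\cC_i(\rho)$ may be used.
With this pair, and for $\nu\in\cV$, set
\begin{equation}
\label{Psi}
\Psi=-\frac{\partial H_i}{\partial\rho}\,\nu+2\xi^TR(A^T\xi+C_1^T\zeta)+2\tr X^TS(AX+B_1\Omega)+\ell_{\gamma_i}(p,q).
\end{equation}

\begin{thm}
\label{thm:main}
Let the plant (\ref{plant}) satisfy (A1), and let $\gamma_1,\dots,\gamma_{N_p}>0$. Consider the following statements.
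\begin{description}
\item[(a)] The levels $(\gamma_i)$ are achievable.
\item[(b)] There are candidates $G_i$ such that, for all $i$ and $j$,
\begin{align}
&\Psi<0 &&\text{for $\rho\in\cP_i$, vertices $\nu$ of $\cV$, compatible $(p,q)\ne0$},\label{C1}\\
&\begin{bmatrix}R&I\\ I&S\end{bmatrix}>0 &&\text{for $(R,S)=\nabla_MG_i(\rho,M)$, $\rho\in\cP_i$, $M\ne0$},\label{C2}\\
&H_j(\rho,p)\ge H_i(\rho,p) &&\text{for $\rho\in\cS_{ij}$ and all $p$}.\label{C3}
\end{align}
\item[(c)] Statement (b) holds with $G_i(\rho,M)=\|M\|\,\pi_i(\rho,M/\|M\|)$ for polynomials $\pi_i$.
\end{description}
If (b) holds, then for all sufficiently small $\delta>0$ the controller (\ref{ric})--(\ref{Q}) is well defined and achieves the levels $(\gamma_i)$.
The matrices $Y$ and $Y^{-1}$ are bounded, and $(x,\hat x)$ decays exponentially when $w=0$, uniformly over schedules.
For $x(0)=0$ and $0\ne w\in\mathcal L_2$,
\begin{equation}
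\label{gain}
\int_0^\infty\gamma_\sigma^{-1}\|z\|^2\,dt<\int_0^\infty\gamma_\sigma\|w\|^2\,dt,
\end{equation}
and in particular $\|z\|_2<(\max_i\gamma_i)\|w\|_2$.
If (A2) and (A3) also hold, then (a), (b) and (c) are equivalent.
\end{thm}

\begin{proof}
Clearly (c) implies (b). Steps 1--3 prove the assertions that follow from (b), and Steps 4--7 prove that (a) implies (c).

Assume (b). By compactness, homogeneity and affinity in $\nu$, there is $\eps_0>0$ such that $\Psi\le-\eps_0\|p\|^2$ for all compatible $(p,q)$ and all $\nu\in\cV$.
By (\ref{C2}), compactness and convexity, there is $\kappa>0$ such that every pair in every $\cC_i(\rho)$ satisfies
\begin{equation}
\label{kap}
\kappa I\le S\le\kappa^{-1}I,\qquad S^{-1}+\kappa I\le R\le\kappa^{-1}I.
\end{equation}
We shall use the following envelope rule. If $m(t)=\min_a\varphi(t,a)$, the minimum at time $t$ is attained at $a$, and $m$ and $\varphi(\cdot,a)$ are differentiable at $t$, then $\dot m(t)=\partial_t\varphi(t,a)$. Indeed, $\varphi(\cdot,a)-m$ has a minimum at $t$. The same rule holds for maxima.

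\step{Step 1: the Riccati equation.}
Put $A_L=A+LC_2$ and $B_L=B_1+LD_{21}$. The definition of $L$ gives $D_{21}B_L^T=-\gamma C_2Y$, and (\ref{ric}) becomes
\begin{equation}
\label{ric2}
\dot Y=\He\{A_LY\}+\gamma^{-1}(B_LB_L^T+YC_1^TC_1Y)+\delta I.
\end{equation}
Hence $Y>0$ for as long as it exists. Let $\Sigma=Y^{-1}$.
For any $X$, the matrix $\Omega=\gamma^{-1}B_L^T\Sigma X$ satisfies $C_2X+D_{21}\Omega=0$. Therefore $AX+B_1\Omega=A_LX+B_L\Omega$, and (\ref{ric2}) gives
\begin{equation}
\label{dSig}
-\tr X^T\dot\Sigma X=2\tr X^T\Sigma(AX+B_1\Omega)+\gamma^{-1}\|C_1X\|^2-\gamma\|\Omega\|^2+\delta\|\Sigma X\|^2 .
\end{equation}
Consider
\begin{equation}
\label{m}
m(t)=\min_{\|X\|=1}\big[H_\sigma(\rho,(0,X))+\tr X^T\Sigma X\big]=\max_{(R,S)\in\cC_\sigma(\rho)}\lambda_{\min}(\Sigma-S).
\end{equation}
The second equality is the minimax theorem in the variables $XX^T$ and $(R,S)$.
The function $m$ is locally Lipschitz between switches, and by (\ref{C3}) it does not decrease at a switch.
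Let $X$ be a minimizer, and let $(R,S)$ be the gradient of $G_\sigma$ at $M(0,X)$.
The Lagrange condition and Euler's identity $H_\sigma=-\tr X^TSX$ give $\Sigma X=SX+mX$.
By the envelope rule and (\ref{dSig}), almost everywhere,
\[
-\dot m=\Psi+2m\tr X^T(AX+B_1\Omega)+\delta\|\Sigma X\|^2,
\]
where $\Psi$ is evaluated at $p=(0,X)$, $q=(0,\Omega)$ and $\nu=\dot\rho$.

If $0\le m\le1$, then $Y\le\kappa^{-1}I$ and $\|\Sigma X\|\le\kappa^{-1}+1$. Thus $L$ and $\Omega$ are bounded, and $\dot m\ge\eps_0-c_1(m+\delta)$ with $c_1>0$ independent of $\delta$ and of the schedule.
Let $m_0=\min\{1,\eps_0/(4c_1)\}$, and take $\delta\le m_0$ so small that $\delta^{-1}-\kappa^{-1}\ge m_0$.
Then $m(0)\ge m_0$, and $\dot m>0$ at almost all times at which $0\le m\le m_0$. It follows that $m\ge m_0$ throughout.
So $Y\le\kappa^{-1}I$, the solution exists for all time, and $A_L$ is uniformly bounded.
Variation of constants in (\ref{ric2}), with the forcing term $\delta I$ and $Y(0)=\delta I$, now gives a uniform positive lower bound for $Y$.

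\step{Step 2: the feedback law.}
Define
\[
F(p)=H_\sigma(\rho,p)+\tr X^T\Sigma X-\xi^TY\xi,\qquad W=\max_p\,[2\xi^T\hat x-F(p)].
\]
By (\ref{m}), some pair in $\cC_\sigma(\rho)$ has $\Sigma-S\ge m_0I$. With (\ref{kap}) this gives $F(p)\ge\kappa\|\xi\|^2+m_0\|X\|^2$.
The maximum is therefore attained, and the maximizers are bounded when $\hat x$ is bounded.
Since $XX^T$ ranges over all positive semidefinite matrices and $\cC_\sigma(\rho)$ is compact and convex, the minimax theorem gives
\[
\min_XF(\xi,X)=\max_{(R,S)\in\cC_\sigma(\rho)}\ \inf_{Z\ge0}\big[\xi^T(R-Y)\xi+\tr(\Sigma-S)Z\big]=Q(\xi).
\]
Every matrix $R-Y$ in (\ref{Q}) lies between $\kappa I$ and $\kappa^{-1}I$, because $S\le\Sigma$ implies $Y\le S^{-1}$.
Hence $Q(\xi)-\kappa\|\xi\|^2$ is convex, and $\kappa\|\hat x\|^2\le W\le\kappa^{-1}\|\hat x\|^2$.
By strong convexity the maximizing $\xi$ is unique and is $\kappa^{-1}$-Lipschitz in $\hat x$.
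By uniqueness and boundedness of the maximizers, it is continuous in $(t,\hat x)$ between switches.
The controller and the closed loop are therefore well posed.

At a maximizer $p$, with $(R,S)$ as in (\ref{Psi}), stationarity gives
\begin{equation}
\label{stat}
\hat x+Y\xi=R\xi,\qquad \Sigma X=SX .
\end{equation}

\step{Step 3: dissipation.}
Let $e=x-\hat x$ and $V=e^T\Sigma e+W$.
The function $V$ lies between two positive multiples of $\|x\|^2+\|\hat x\|^2$. It is absolutely continuous between switches, and by (\ref{C3}) it does not increase at a switch.
Put
\[
\hat z=C_1\hat x+D_{12}u,\qquad v=w-\gamma^{-1}B_L^T\Sigma e,\qquad \tilde v=v+\gamma^{-1}D_{21}^TL^T\xi .
\]
Then $\dot e=A_Le+B_Lw-\gamma^{-1}YC_1^T\hat z$ and $y-C_2\hat x=D_{21}v$. From (\ref{ric2}),
\begin{equation}
\label{d1}
\frac{d}{dt}e^T\Sigma e+\gamma^{-1}\|z\|^2-\gamma\|w\|^2=\gamma^{-1}\|\hat z\|^2-\gamma\|v\|^2-\delta\|\Sigma e\|^2 .
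\end{equation}
By the envelope rule, almost everywhere,
\begin{equation}
\label{d2}
\dot W=2\xi^T\dot{\hat x}+\xi^T\dot Y\xi-\tr X^T\dot\Sigma X-\frac{\partial H_\sigma}{\partial\rho}\dot\rho .
\end{equation}
Let $\zeta=\gamma^{-1}(\hat z+C_1Y\xi)=\gamma^{-1}(C_1R\xi+D_{12}u)$. Equations (\ref{ric}), (\ref{filt}) and (\ref{stat}) give
\begin{multline}
\label{d3}
2\xi^T\dot{\hat x}+\xi^T\dot Y\xi+\gamma^{-1}\|\hat z\|^2-\gamma\|v\|^2\\
=2\xi^TAR\xi+2\xi^TB_2u+\gamma\|\zeta\|^2+\gamma^{-1}\|B_1^T\xi\|^2+\delta\|\xi\|^2-\gamma\|\tilde v\|^2 .
\end{multline}
The law (\ref{law}) is exactly the equation $B_2^T\xi+D_{12}^T\zeta=0$, and so
\[
2\xi^TB_2u+\gamma\|\zeta\|^2=2\xi^TRC_1^T\zeta-\gamma\|\zeta\|^2 .
\]
With $\Omega$ as in Step 1, the pair $(p,q)$ is compatible. Combining (\ref{dSig}) with (\ref{stat})--(\ref{d3}) yields
\[
\dot V+\gamma^{-1}\|z\|^2-\gamma\|w\|^2=\Psi+\delta\big(\|\xi\|^2+\|SX\|^2\big)-\delta\|\Sigma e\|^2-\gamma\|\tilde v\|^2 .
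\]
If $\delta(1+\kappa^{-2})\le\eps_0/2$, the right side is at most $-\frac{\eps_0}{2}\|\xi\|^2-\delta\kappa^2\|e\|^2-\gamma\|\tilde v\|^2$.
Each of $\hat x=(R-Y)\xi$, $x$, $z$ and $w$ is bounded by a fixed multiple of $\|\xi\|+\|e\|+\|\tilde v\|$. Hence, for some $\eps_1>0$,
\[
\dot V+\gamma^{-1}\|z\|^2-\gamma\|w\|^2\le-\eps_1\big(\|x\|^2+\|\hat x\|^2+\|z\|^2+\|w\|^2\big).
\]
This gives exponential decay when $w=0$, and integration gives (\ref{ach}) and (\ref{gain}).

\step{Step 4: matrix pairs generated by an arbitrary controller.}
Now assume (A1)--(A3), and fix a controller satisfying (\ref{ach}). All schedules below are interior, and the symbol $\kappa$ is reused.
Put $\gamma'_i=\gamma_i/(1+\eps)$. For a plant trajectory on $[0,t]$, let
\[
J=\int_0^t\big(\|z\|^2/\gamma'_\sigma-\gamma'_\sigma\|w\|^2+\eps\|x\|^2\big)\,dt'-c\|x(0)\|^2 .
\]
A \emph{scaled trajectory} with factor $\lambda\ne0$ is $\lambda$ times a closed-loop trajectory. It satisfies $J-c\lambda^2\le0$.
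By causality and uniqueness, it can be continued with any continuation of the schedule and of $w$.
Continue it for one unit of time with a frozen schedule and $w=0$.
On that interval $\|\dot x\|$ is bounded by a multiple of $\|x\|+\|z\|$, since $D_{12}$ has full column rank.
So $\|x(t)\|^2$ is bounded by a multiple of $\int_t^{t+1}(\|x\|^2+\|z\|^2)$.
Consequently there is $\kappa>0$, independent of $t$ and of the schedule, such that
\begin{equation}
\label{term}
J-c\lambda^2\le-\kappa\|x(t)\|^2 .
\end{equation}
For a schedule $\theta$ on $[0,t]$, take the supremum over scaled trajectories and their factors to define
\[
r_\theta(\xi)=\sup\big[2\xi^Tx(t)+J-c\lambda^2\big]\le\kappa^{-1}\|\xi\|^2 .
\]
This function is even and homogeneous of degree two.

A \emph{null trajectory} is a plant trajectory with $u=0$ and $y=0$.
The controller cannot see it, so adding it to a scaled trajectory gives a scaled trajectory with the same factor.
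Letting $\lambda\to0$ shows that null trajectories satisfy $J\le-\kappa\|x(t)\|^2$.
Thus $-J$ is a positive semidefinite quadratic form on the vector space of null trajectories.
For a linear functional $l$ on this space, let $\|l\|_*^2=\sup[2l+J]$. This defines a Hilbert norm on the functionals for which it is finite.
For $l_\xi=\xi^Tx(t)$ we obtain
\[
\|l_\xi\|_*^2=\xi^TY_\theta\xi\le r_\theta(\xi)
\]
with a symmetric matrix $Y_\theta$.
The null trajectories with $w=-D_{21}^T(D_{21}D_{21}^T)^{-1}C_2x$ reach every final state. For $t\le T$ they satisfy $-J\le K_T\|x(t)\|^2$, with $K_T$ independent of $\theta$.
Hence $Y_\theta\ge K_T^{-1}I$, and by duality
\begin{equation}
\label{null}
-a^TY_\theta^{-1}a=\sup\{J:\ \text{null trajectories with } x(t)=a\}.
\end{equation}

In the definition of $r_\theta$, fix a scaled trajectory and maximize first over the null trajectories added to it.
The result is an affine function of $\xi$ plus $\|l_\xi+l\|_*^2$, where $l$ is the cross term of $J$. The norm of $l$ is finite by (\ref{term}).
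So the result is $\xi^TY_\theta\xi$ plus an affine function, and therefore $r_\theta(\xi)-\xi^TY_\theta\xi$ is convex.
Being also nonnegative, even and homogeneous of degree two, this difference is the square of a seminorm. It is thus a maximum of functions $(a^T\xi)^2$.
We conclude that $r_\theta$ is a maximum of quadratic forms $\xi^TR\xi$ with
\begin{equation}
\label{pairs}
Y_\theta\le R\le\kappa^{-1}I .
\end{equation}

\step{Step 5: propagation along schedules.}
For $\tau\ge0$ and $\rho\in\operatorname{int}\cP_i$, let
\[
H_i^\tau(\rho,p)=\sup_\theta\big[r_\theta(\xi)-\tr X^TY_\theta^{-1}X\big],
\]
where $\theta$ ranges over the schedules of length at most $\tau$ that end at $(i,\rho)$.
This is nondecreasing in $\tau$. The schedule of length zero has $Y_\theta=c^{-1}I$, so
\begin{equation}
\label{bnd}
c^{-1}\|\xi\|^2-c\|X\|^2\le H_i^\tau(\rho,p)\le\kappa^{-1}\|\xi\|^2\qquad\text{for all }\tau .
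\end{equation}
Take a schedule on $[0,h]$ from $(i,\rho)$ to $(j,\rho')$, with both end points interior.
Let $(p(t),q(t))$ be bounded and compatible along it, with $\dot p=f(p,q)-(a\xi,0)$ for a scalar $a\ge0$.
We claim that
\begin{equation}
\label{prop}
H_j^{\tau+h}(\rho',p(h))\ge H_i^\tau(\rho,p(0))+\int_0^h\Big[\ell_{\gamma'}(p,q)+\eps\|X\|^2-\frac{a^2}{\eps}\|\xi\|^2\Big]dt .
\end{equation}
Append this schedule to any $\theta$ in the supremum defining $H_i^\tau$, and continue any scaled trajectory with $w=B_1^T\xi/\gamma'$.
Whatever input the controller produces, (\ref{ker}) gives
$\frac{d}{dt}\xi^Tx=\xi^TB_1w-\zeta^Tz-a\xi^Tx$.
Completing squares in $z$ and $x$, we get
\[
\frac{d}{dt}\big(2\xi^Tx+J\big)\ge\|B_1^T\xi\|^2/\gamma'-\gamma'\|\zeta\|^2-a^2\|\xi\|^2/\eps .
\]
This proves the part of (\ref{prop}) that involves $r_\theta$.
Each column of $X$, driven by the corresponding column of $\Omega$, continues any null trajectory that ends at its initial value. So (\ref{null}) proves the remaining part.

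\step{Step 6: averaging over the length of the past.}
Call $(p(t),q(t))$ an \emph{arc} if it is compatible and $\dot p=f(p,q)$. Error terms below are uniform over arcs with a common bound and $h\le1$.
Apply (\ref{prop}) with $a=\eps/c$ to the pair $\exp(-at)\,((\xi,0),(\zeta,0))$, and then use the lower bound in (\ref{bnd}). Since $2a/c-a^2/\eps=\eps/c^2$, we obtain
\begin{multline*}
H_j^{\tau+h}(\rho',(\xi(h),0))-H_i^\tau(\rho,(\xi(0),0))\\
\ge\int_0^h\Big[\|B_1^T\xi\|^2/\gamma'-\gamma'\|\zeta\|^2+\frac{\eps}{c^2}\|\xi\|^2\Big]dt-O(h^2).
\end{multline*}
Add $\eps/2$ times this inequality to (\ref{prop}) with $a=0$.
Because $\gamma=(1+\eps)\gamma'$, the resulting integrand is at least $\ell_\gamma+4\eta(\|p\|^2+\|q\|^2)$, where
\[
4\eta=\min\big\{\eps,\ \eps^2/(2c^2),\ \min_i\eps\gamma_i'/2\big\}.
\]
Define
\[
\bar H_i(\rho,p)=\frac1T\int_0^T\Big[H_i^\tau(\rho,p)+\frac\eps2H_i^\tau(\rho,(\xi,0))\Big]d\tau .
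\]
By (\ref{bnd}), replacing $\tau$ by $\tau+h$ in the integrand changes this average by at most $c_2h\|p\|^2/T$, with $c_2$ independent of $T$.
Fix $T\ge c_2/\eta$. Then every arc satisfies
\begin{equation}
\label{prop2}
\bar H_j(\rho',p(h))-\bar H_i(\rho,p(0))\ge\int_0^h\big[\ell_\gamma(p,q)+3\eta(\|p\|^2+\|q\|^2)\big]dt-O(h^2).
\end{equation}

The set
\[
\cK=\Big\{(R,S):\ 0<S\le K_TI,\ \ S^{-1}+\frac{\eps}{2K_T}I\le R\le\frac{1+\eps}{\kappa}I\Big\}
\]
is compact and convex, and its members satisfy the matrix inequality in (\ref{C2}).
By (\ref{pairs}), the integrand defining $\bar H_i$ is the value at $M(p)$ of the support function of a set of pairs $(R+\frac\eps2R',Y_\theta^{-1})\in\cK$. These sets increase with $\tau$.
The average of their support functions is sublinear and is dominated by the support function of $\cK$.
So $\bar H_i(\rho,p)$ is the value at $M(p)$ of the support function of a subset of $\cK$.
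In particular it is Lipschitz in $p$ on bounded sets, uniformly in $\rho$.

Arcs with a prescribed end value $p(h)$ exist along every schedule.
Given $\bar q$, let $q(t)$ be the orthogonal projection of $\bar q$ onto the affine set defined by (\ref{ker}), and solve $\dot p=f(p,q)$ backward in time.
By (A1), this projection is affine in $p$ with coefficients continuous in $\rho$.
Taking $\bar q=0$ in (\ref{prop2}), we find
\[
\bar H_j(\rho',p)\ge\bar H_i(\rho,p)-O(h)\|p\|^2
\]
whenever $(j,\rho')$ can be reached from $(i,\rho)$ in time $h\le1$.
By (A2), a segment in $\cP_i$ can be traversed in either direction in time proportional to its length.
Hence $\bar H_i(\cdot,p)$ is Lipschitz, uniformly for bounded $p$, and extends continuously to $\cP_i$.
Now pass from $\operatorname{int}\cP_i$ to $\operatorname{int}\cP_j$ along two segments that meet at a point of $\cS_{ij}$, and let their lengths tend to zero. This gives
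\begin{equation}
\label{jump}
\bar H_j(\rho,p)\ge\bar H_i(\rho,p)\qquad\text{for }\rho\in\cS_{ij}.
\end{equation}

\step{Step 7: smoothing.}
For $\rho\in\operatorname{int}\cP_i$, let $\bar G_i(\rho,\cdot)$ be the support function of
\[
\{P\in\cK:\ \langle P,M(p)\rangle\le\bar H_i(\rho,p)\text{ for all }p\}.
\]
By Step 6, $\bar G_i(\rho,M(p))=\bar H_i(\rho,p)$. These sets have a closed graph, so $\bar G_i$ is upper semicontinuous and hence measurable.
Choose a smooth probability density $\phi_i$ with compact support in $\operatorname{int}\cP_i$. For $0<\beta<1$, put
\[
G_i^\beta(\rho,M)=\int\bar G_i(\rho_b,M)\phi_i(b)\,db,\qquad \rho_b=(1-\beta)\rho+\beta b .
\]
By convexity of $\cP_i$, this is defined for $\rho$ in a neighborhood of $\cP_i$.
It is smooth in $\rho$, with derivatives continuous in $(\rho,M)$. It is sublinear in $M$, with all subgradients in $\cK$.

Fix $\rho\in\cP_i$, $\nu\in\cV$ and a compatible $(p,q)$ with $\|p\|^2+\|q\|^2=1$.
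For small $h$, use the straight schedule from $(\rho-h\nu)_b$ to $\rho_b$, whose rate is $(1-\beta)\nu\in\cV$, and the arc that ends at $p$ with $\bar q=q$.
The parameter stays within $O(\beta+h)$ of $\rho$.
By (\ref{prop2}), uniform continuity of the plant data and Lipschitz continuity in $p$,
\[
\bar H_i(\rho_b,p)-\bar H_i((\rho-h\nu)_b,\,p-hf)\ge h\,[\ell_{\gamma_i}+3\eta-\omega(\beta+h)].
\]
Here $f$ and $\ell_{\gamma_i}$ are evaluated at $(\rho,p,q)$, and $\omega$ is a fixed nondecreasing function with $\omega(0^+)=0$.
Integrate this against $\phi_i$.
For any subgradient $P=(R,S)$ of $G_i^\beta(\rho,\cdot)$ at $M(p)$, we have $G_i^\beta(\rho,M(p))=\langle P,M(p)\rangle$ and
\[
G_i^\beta(\rho-h\nu,M(p-hf))\ge\langle P,M(p-hf)\rangle-h\frac{\partial G_i^\beta}{\partial\rho}(\rho,M(p))\,\nu+o(h).
\]
Dividing by $h$ and letting $h\to0$ gives $\Psi\le-3\eta+\omega(2\beta)$, where $\Psi$ is formed from $G_i^\beta$ and any such subgradient.

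Averaging in $\rho$ may violate (\ref{jump}) by $O(\beta)\|p\|^2$. We repair this using (A3).
For each $\rho$, the graph with edges $\{(i,j):\rho\in\cS_{ij}\}$ is acyclic, so its vertices can be numbered by integers that increase along edges.
The surfaces are closed, so the same numbering works near $\rho$.
A partition of unity then gives smooth functions $\psi_i$ with $\psi_j-\psi_i\ge1$ on $\cS_{ij}$.
Let
\[
\tilde G_i=G_i^\beta+\mu\,\psi_i(\rho)\,\langle(I,-I),M\rangle .
\]
The added term equals $\mu\psi_i\|p\|^2$ at $M(p)$. It changes the subgradients and the normalized $\Psi$ by $O(\mu)$, independently of $\beta$.
Choose $\mu>0$ small, and then $\beta$ small.
Then (\ref{C1}) and (\ref{C2}) hold with uniform margins for all subgradients of $\tilde G_i$, and (\ref{C3}) holds with margin $\mu\|p\|^2/2$.

Next let $\chi_k$ be smooth probability densities on the rotation group of $\bE$, with supports shrinking to the identity, and put
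\[
G_{i,k}(\rho,M)=\int\tilde G_i(\rho,OM)\chi_k(O)\,dO+\|M\|/k .
\]
These functions are sublinear in $M$. They are smooth for $M\neq0$, because the group acts transitively on spheres.
They converge to $\tilde G_i$ uniformly on compact sets, together with their $\rho$-derivatives.
By passing to the limit in the subgradient inequality, every limit of their subgradients along convergent arguments is a subgradient of $\tilde G_i$.
Compactness now shows that $G_{i,k}$ satisfies (\ref{C1})--(\ref{C3}) with positive margins for large $k$.
At $\|M\|=1$, its Hessian in $M$ is at least $k^{-1}I$ on $M^\perp$.

Finally, approximate $G_{i,k}$ in the $C^2$ norm near $\cP_i\times\{\|M\|=1\}$ by a polynomial $\pi_i$, and set $G_i=\|M\|\pi_i(\rho,M/\|M\|)$.
All margins remain positive if the approximation is close enough.
The Hessian of $G_i$ annihilates $M$ and is positive definite on $M^\perp$.
So $G_i$ is convex on every line that misses the origin, and by continuity on all of $\bE$. This proves (c).
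\end{proof}

The two components of $M(p)$ play different roles.
The estimation error depends linearly on the disturbance once the measurements are fixed, and the Riccati matrix has to be controlled in all directions at once. This is why $X$ is a full matrix.
The control input only has to answer the current worst-case direction, so a single vector $\xi$ suffices.
The constraint $S\le Y^{-1}$ in (\ref{Q}) keeps the pairs that are consistent with the present accuracy of the filter, and this makes $\xi$ unique.

We next compare Theorem \ref{thm:main} with \cite[Theorem 1]{Wu26}.
That theorem asks for $C^1$ functions $R_i(\rho)$ and $S_i(\rho)$ satisfying the two projected bounded real LMIs and the coupling LMI on each $\cP_i$, and for matrices $\hat\Delta_{ij}(\rho)$ with
\begin{equation}
\label{wu}
\begin{bmatrix}
R_i&I&R_i&\hat\Delta_{ij}^T\\
I&S_i&I&S_j\\
R_i&I&R_j&I\\
\hat\Delta_{ij}&S_j&I&S_j
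\end{bmatrix}\ge0\qquad\text{on }\cS_{ij}.
\end{equation}

\begin{cor}
\label{cor:wu}
Under (A1), every solution of the LMIs in \cite[Theorem 1]{Wu26} gives a solution of (\ref{C1})--(\ref{C3}) with the same levels, namely $G_i=\langle(R_i(\rho),S_i(\rho)),M\rangle$.
The corresponding controller (\ref{ric})--(\ref{Q}) is linear in $y$.
\end{cor}

\begin{proof}
For this $G_i$, the function $\Psi$ is the sum of a quadratic form in $(\xi,\zeta)$ and one quadratic form in each column of $(X,\Omega)$.
After a Schur complement, the two projected LMIs state that these forms are negative definite on the subspaces (\ref{ker}).
The coupling LMI is (\ref{C2}).
Evaluating (\ref{wu}) on the vectors $(a,0,-a,0)$ and $(0,a,0,-a)$ gives $R_j\ge R_i$ and $S_j\le S_i$, which is (\ref{C3}).
Each $\cC_i(\rho)$ is a single point, so $\xi=(R_\sigma-Y)^{-1}\hat x$.
\end{proof}

Given weights $\alpha_i\ge0$, the design problem is to minimize $\sum_i\alpha_i\gamma_i$ subject to (\ref{C1})--(\ref{C3}).
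It is jointly convex in $(G_i,\gamma_i)$, and it can be approximated by finite problems without a gap.

\begin{cor}
\label{cor:sdp}
Under (A1)--(A3), there is a sequence of finite semidefinite programs whose feasible points all satisfy statement (c), and whose optimal values converge to the infimum of $\sum_i\alpha_i\gamma_i$ over all achievable levels.
\end{cor}

\begin{proof}
The unknowns of program $d$ are the levels $\gamma_i\in[1/d,d]$ and the coefficients, restricted to $[-d,d]$, of polynomials $\pi_i$ of degree at most $d$.
Normalize (\ref{C1})--(\ref{C3}) by $\|p\|^2+\|q\|^2=1$, $\|M\|=1$ and $\|p\|=1$, respectively.
Add the condition that $\nabla_M^2G_i$ be positive definite on $M^\perp$ for $\|M\|=1$.
These constraints are indexed by compact sets. Each is an LMI in the unknowns, with a Schur complement for the term in $\gamma_i^{-1}$.
By uniform continuity there is a finite grid of indices such that a margin $1/d$ on the grid implies a positive margin everywhere, for all admissible values of the unknowns.
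Program $d$ imposes this margin on such a grid.
Its feasible points satisfy (c), so their levels are achievable.
Conversely, for any achievable levels, Step 7 gives polynomials with positive margins. These are feasible for all large $d$.
\end{proof}

\section{Two-Region Case Study}
\label{sec:case}

This section shows that no refinement of linear synthesis can match Theorem \ref{thm:main} in general.

\subsection{Plant Modeling}

We use the following result of Kashin \cite{Kas77}.
There is an absolute constant $K$ such that, for every even $n$, some subspace $U\subset\bR^n$ of dimension $n/2$ satisfies
\begin{equation}
\label{kashin}
\min_{b\in U}\|a+b\|_\infty\le K\|a\|/\sqrt n\qquad\text{for all }a\in\bR^n,
\end{equation}
where $\|\cdot\|_\infty$ is the maximum norm. Let $\Pi$ be the orthogonal projection onto $U^\perp$.

Take a scalar parameter with $|\dot\rho|\le1$, regions $\cP_1=[0,2]$ and $\cP_2=[1,3]$, and surfaces $\cS_{12}=\{2\}$ and $\cS_{21}=\{1\}$.
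Let $k(\rho)$ be a continuous curve in the unit simplex of $\bR^n$ that equals the $j$th unit vector at $\rho_j=2+j/(n+1)$, $j=1,\dots,n$.
For $\beta>0$ and $w=(w_1,w_2)$, let $y=x+\beta w_2$ and
\begin{equation}
\label{ex}
\begin{aligned}
&\text{region 1:}&\dot x&=-x+w_1+(I-\Pi)u,&\qquad z&=(0,\ \beta u),\\
&\text{region 2:}&\dot x&=-x,& z&=(k(\rho)^Tx,\ \beta u).
\end{aligned}
\end{equation}
This plant satisfies (A1)--(A3) and the assumptions of \cite{Wu26}.
The controller must position the state in region 1 before it knows which coordinate will be penalized in region 2.

\subsection{Controller Design and Comparison}

\begin{thm}
\label{thm:gap}
For every even $n$ and all sufficiently small $\beta>0$, conditions (\ref{C1})--(\ref{C3}) for the plant (\ref{ex}) are feasible with $\gamma_1=\gamma_2=3K/\sqrt n$.
Every controller that is linear in $y$ for each schedule has worst-case $\mathcal L_2$ gain greater than $1/9$.
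In particular, the LMIs of \cite[Theorem 1]{Wu26} are infeasible when $\max\{\gamma_1,\gamma_2\}\le1/9$.
\end{thm}

\begin{proof}
Apply (\ref{kashin}) at each point of the unit sphere of $U^\perp$, combine the vectors $b$ by a smooth partition of unity, and extend homogeneously.
This gives a positively homogeneous Lipschitz map $g:U^\perp\to U$ with
\[
\|a+g(a)\|_\infty\le2K\|a\|/\sqrt n .
\]
Let $E(x)=(I-\Pi)x-g(\Pi x)\in U$, and let $\Lambda$ be the Lipschitz constant of $E$.
Use $u=-E(y)/\beta$ in region 1 and $u=0$ in region 2.

The map $E$ is positively homogeneous, and $E(x+b)=E(x)+b$ for $b\in U$.
So $e=E(x)$ satisfies $\dot e=-e$ in region 2, and in region 1 it satisfies
\[
\dot e=-(1+\beta^{-1})e+d,\qquad \|d\|\le\Lambda(\|w_1\|+\|w_2\|).
\]
In both regions, $\frac{d}{dt}\|e\|^2\le-2\|e\|^2+\beta\Lambda^2\|w\|^2$.
On every finite horizon we therefore have
\[
\|e\|_2\le\Lambda\sqrt\beta\,\|w\|_2+\Lambda\|x(0)\|,\qquad \|\Pi x\|_2\le\|w\|_2+\|x(0)\|,
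\]
where the second bound holds because $u$ does not act on $\Pi x$.
Since $x=\Pi x+g(\Pi x)+e$, the gain from $w$ to $x$ is finite, and
\[
\|z\|\le2K\|\Pi x\|/\sqrt n+\|e\|+\Lambda\beta\|w\| .
\]
The level $3K/\sqrt n$ is thus achievable once $\Lambda(\sqrt\beta+\beta)<K/\sqrt n$. Theorem \ref{thm:main} gives the first assertion.

Now take a linear controller, with $x(0)=0$, $\sigma(0)=1$ and $\rho(t)=\min\{1+t,\rho_j\}$. The switch occurs at $t=1$.
Let $w_2=0$, and let $w_1$ equal a constant vector $a$ on $[0,1]$ and vanish afterwards.
Then $x(1)=\Phi a$ for a matrix $\Phi$ which, by causality, does not depend on $j$.
Since $\Pi\Phi=(1-\exp(-1))\Pi$, we have $\|\Phi\|^2\ge(1-\exp(-1))^2n/2$.
So some row of $\Phi$ has norm at least $(1-\exp(-1))/\sqrt2$.
Let $j$ be its index, and let $a$ be the unit vector parallel to it. Then $\|w\|_2=1$ and
\[
\|z\|_2\ge|x_j(1)|\Big(\int_2^\infty\exp(-2(t-1))\,dt\Big)^{1/2}\ge\frac{\exp(-1)(1-\exp(-1))}{2}>\frac19 .
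\]
The last assertion follows from Corollary \ref{cor:wu} and (\ref{gain}).
\end{proof}

The best linear gain thus exceeds the certified level by a factor of at least $\sqrt n/(27K)$.
Finer coverings, linear resets, higher controller order and dependence on $\dot\rho$ or on past modes all preserve linearity in $y$, so none of them closes this gap.

\section{Concluding Remarks}
\label{sec:end}

We have extended the hysteresis switching LPV synthesis conditions of \cite{Wu26} to convex conditions that, under (A1)--(A3), describe exactly the levels achievable by causal output feedback.
Every achievable level is met by a controller with $n+n(n+1)/2$ continuous states that does not measure the parameter rate.
The case study shows that the advantage over all linear controllers can grow without bound with the plant order.

The semidefinite programs of Corollary \ref{cor:sdp} grow quickly with $n$ and $d$. We have proved no convergence rate for them and report no numerical experiments.
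Any finite family of basis functions for $G_i$ gives a valid sufficient condition, so the choice of small, effective families is a natural next question.
Necessity without (A2), for instance with one-sided rate bounds, is not settled here.

\end{document}
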